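# When Is Unity Power? Tight Bounds for Collaborative Training When No Client Backpropagates Through the Whole Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resource-limited clients often train a deep model by differentiating only a few of its blocks. We determine the worst-case, dimension-free cost of this restriction. Consider stable residual networks with $L$ blocks whose branches are $(B/L)$-Lipschitz, and let each sample be backpropagated through at most $w\le 3L/4$ blocks. Forward passes, auxiliary classifiers, self-distillation and server computation are free. If the $w$ blocks must be consecutive, or if $w\le B/10$, no number of samples guarantees a gradient norm below an absolute constant. If they may be scattered and $w\gtrsim B+\log(1/\varepsilon)$, finding an $\varepsilon$-stationary point takes

$$\Theta(L/w)\cdot e^{\Theta(B^2/w)}\cdot\varepsilon^{-4}$$

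samples. A semi-asynchronous method attains this bound. The lower bounds hold for all adaptive randomized protocols, and rest on a free-probability estimate of what forward evaluations reveal about a missing backward pass.

**Index Terms.** Collaborative learning, depth pruning, backpropagation, oracle complexity.

## I. Introduction

Backpropagation through a large model is too expensive for most edge devices. A common remedy is to let each device differentiate a few blocks and to rely on the number of devices to make up the difference. The framework Co-S²P of Li et al. [1] takes this idea to the point where no client trains the full depth. Each client freezes the shallow blocks, trains a rolling window of consecutive blocks, and discards the deeper ones. Self-distillation is meant to pass knowledge from deep blocks to shallow ones.

Li et al. state the rate $O(1/\sqrt{N^*EQ})$, where $N^*$ clients cover each parameter, $E$ measures local work and $Q$ counts rounds. Their proof treats the local direction as a masked gradient of the full-model loss. A client that never differentiates the deep blocks does not compute that gradient. So the underlying question is open: *can many shallow backward passes replace one deep backward pass, and how many are needed?*

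Three difficulties stand in the way. (1) *Substitutes for the gradient.* A client can use local losses, teachers or finite differences, and a lower bound must cover all of them. (2) *Adaptive selection.* A client can choose its next block after seeing earlier answers. (3) *Accumulation.* Weak evidence from many clients adds up, so the value of each sample must be measured quantitatively.

We resolve these in an oracle model whose only per-sample charge is the set of differentiated blocks. The answer depends on the *residual mass* $B$, the sum of the Lipschitz bounds of the residual branches. Our contributions are as follows.

- **Rolling windows have a constant error floor.** This holds for windows covering up to three quarters of the depth, under any schedule, distillation rule or aggregation rule.
- **Scattered blocks work above a threshold of order $B$.** Below it the floor is constant. Above it the floor is $(B/w)^{\Theta(w)}$.
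- **One full backward pass is worth $\Theta(L/w)e^{\Theta(B^2/w)}$ partial ones.** The factor $L/w$ is the coverage cost described by $N^*$. The exponential factor is an additional cost that no protocol avoids.

## II. Related Work

**Submodel Training.** Rolling and depth-wise submodels appear in [1]–[3]. Analyses that evaluate gradients at the pruned model typically retain a pruning error [4], and Shulgin and Richtárik [5] exhibit an irreducible bias of subnetwork training on quadratics. These results concern particular algorithms.

**Partial Backpropagation.** Local losses are studied in [6], and the gap between forward-forward training and backpropagation in [7]. DropBP [8] skips random residual branches in the backward pass. Unbiased randomized backward passes were developed in [9], and Bakong et al. [10] analyze how their variance propagates. Our estimator belongs to this family and is not new. We bound its variance through the path expansion of [11] and prove that the bound is optimal up to the constant in the exponent.

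**Oracle Lower Bounds.** Arjevani et al. [12], building on [13], proved the $\varepsilon^{-4}$ bound for full stochastic gradients. We borrow their chain and smooth gate. The reduction from adaptive matrix–vector queries to Krylov spaces is due to Chewi et al. [14], and is also used for nonconvex lower bounds in [15]. Linear algebra without transposes is studied in [16], [17]. Here the learner has an adaptively chosen part of the transposes, and we need their quantitative value. We know of no earlier lower bound for training in terms of the number of differentiated blocks.

## III. Problem Formulation

For a sample $\xi$ and parameters $\theta=(\theta_1,\dots,\theta_L)$, the network and objective are

$$h_l=h_{l-1}+f_l(h_{l-1},\theta_l;\xi),\qquad F(\theta)=\mathbb E_\xi\,\ell(h_L;\xi).$$

The input $h_0$ depends only on $\xi$, and $f_l,\ell$ are continuously differentiable. Norms are Euclidean or operator norms. The letters $c,C$ denote positive absolute constants.

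In a *session*, a client draws a fresh independent sample, sees $h_0$, and makes calls at points of its choice:

- A *forward call* returns a value or a Jacobian–vector product of any $f_l$.
- A *loss call* returns $\ell(h;\xi)$ and $\nabla\ell(h;\xi)$.
- A *backward call* on block $l$ returns $(\partial_hf_l)^\top\lambda$ and $(\partial_{\theta_l}f_l)^\top\lambda$ for a chosen $\lambda$.

The sample is then discarded. Let $S_t$ be the set of blocks that receive backward calls in session $t$. The session has *budget* $w$ if $|S_t|\le w$.

A *protocol* runs $n$ sessions of at most $K$ calls each and outputs $\hat\theta$. It may be randomized, and every choice may depend on all earlier answers. The numbers $n$ and $K$ are arbitrary, but may not depend on the dimensions of $h$ and $\theta$. Parallel and asynchronous sessions that contact the server only at their start and end are covered by ordering them by starting time.

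The model includes frozen prefixes, parameter masks, auxiliary classifiers trained through $\ell$, distillation from any exit, and zeroth-order probes.

| Notation | Description |
|---|---|
| $L,\ w$ | number of blocks, and number differentiated per sample |
| $B,\ \kappa,\ \sigma$ | residual mass, stability constant, gradient bound |
| $N,\ E,\ Q$ | reports per round, sessions per report, rounds |
| $N^*=Nw/L$ | nominal coverage of a block |
| $\tau$ | maximum delay |

## IV. Framework Design

### A. Scattered Backpropagation

Write $J_l=\partial_hf_l$ and $D_l=\partial_{\theta_l}f_l$ along the forward pass. Fix $s\in(0,w]$ and put $p=s/L$.

**Algorithm 1 (one client session).**

1. Put each block in $S$ independently with probability $p$. If $|S|>w$, return $0$.
2. Run one forward pass, storing activations only for blocks in $S$. Set $\lambda_L=\nabla\ell(h_L)$.
3. For $l=L,\dots,1$, set
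$$\Delta^l=\frac{\mathbf 1\{l\in S\}}{p}D_l^\top\lambda_l,\qquad \lambda_{l-1}=\lambda_l+\frac{\mathbf 1\{l\in S\}}{p}J_l^\top\lambda_l .$$
4. Return $\Delta=(\Delta^1,\dots,\Delta^L)$.

### B. Semi-Asynchronous Aggregation

A client reports the average of $E$ sessions run at the model it last received. The server starts from $\theta^{(0)}=0$. In round $q$ it waits for $N$ reports, forms their average $\bar\Delta_q$, and sets $\theta^{(q+1)}=\theta^{(q)}-\eta\bar\Delta_q$. Arrival times are assumed independent of the samples and of the sets $S$.

## V. Convergence Analysis

**Definition 1** (Maximum delay). Every report used in round $q$ was computed at some $\theta^{(q-r)}$ with $0\le r\le\tau$.

**Assumption 1** (Smoothness). $\nabla F$ is $1$-Lipschitz and $F(0)-\inf F\le1$.

**Assumption 2** (Residual mass). $\|\partial_hf_l\|\le B/L$ everywhere, where $B\ge1$.

**Assumption 3** (Stability). On every forward pass, $\Phi_{a,b}:=\partial h_b/\partial h_a$ satisfies $\|\Phi_{a,b}\|\le\kappa$ for all $a\le b$.

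**Assumption 4** (Bounded gradient). On every forward pass, $\|\partial h_b/\partial\theta\|\,\|\nabla\ell(h_L)\|\le\sigma$ for all $b$, where $\sigma\ge1$.

**Remark 1.** The constants in Assumption 1 are normalized by rescaling $\theta$ and $\ell$. Assumptions 3 and 4 exclude exploding gradients. With full backpropagation, SGD reaches gradient norm $\varepsilon$ using $O(\sigma^2\varepsilon^{-4})$ samples at every depth.

**Theorem 1.** *Let Assumptions 1–4 hold, and put*

$$V=\sigma^2\frac Ls\,e^{\kappa^2B^2/s},\qquad \beta^2=\sigma^2e^{\kappa^2B^2/s-s}\Big(\frac{es}{w}\Big)^w .$$

*With $\eta=\min\{1/(4\tau+4),\sqrt{NE/(VQ)}\}$,*

$$\frac1Q\sum_{q<Q}\mathbb E\|\nabla F(\theta^{(q)})\|^2\le 4\sqrt{\frac{V}{NEQ}}+\frac{8(\tau+1)}Q+2\beta^2 .$$

**Remark 2** (Impact of the budget and the delay). The budget controls both the variance $V$ and the bias $\beta$ caused by abandoned sessions. The delay enters only the $1/Q$ term.

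*Proof.* **Bounding the second moment.** Fix $\theta$ and $\xi$, and define $\lambda_l$ by step 3 even when $|S|>w$. The variables $\zeta_l=\mathbf 1\{l\in S\}/p-1$ are independent and centered, with variance $1/p-1$, and

$$\lambda_{l-1}=(I+J_l)^\top\lambda_l+\zeta_lJ_l^\top\lambda_l .$$

For $Z\subseteq\{1,\dots,L\}$ let $Z^-=\min Z-1$, with $\emptyset^-=L$. Define $r_\emptyset=\nabla\ell(h_L)$ and $r_{\{l\}\cup Z}=J_l^\top\Phi_{l,Z^-}^\top r_Z$ for $l\le Z^-$. Downward induction gives

$$\lambda_l=\sum_{Z:\,Z^-\ge l}\Big(\prod_{j\in Z}\zeta_j\Big)\Phi_{l,Z^-}^\top r_Z,\qquad \|r_Z\|\le\Big(\frac{\kappa B}L\Big)^{|Z|}\|\nabla\ell(h_L)\| .$$

Thus $\mathbb E\,D_l^\top\lambda_l$ is the true sample gradient for block $l$. Distinct products of the $\zeta_j$ are orthogonal, and $\partial h_b/\partial\theta_l=\Phi_{l,b}D_l$ for $l\le b$. Hence

$$\sum_l\mathbb E\|D_l^\top\lambda_l\|^2=\sum_Z\Big(\frac1p-1\Big)^{|Z|}\Big\|\Big(\frac{\partial h_{Z^-}}{\partial\theta}\Big)^{\!\top}r_Z\Big\|^2\le\sigma^2\Big(1+\frac{\kappa^2B^2}{pL^2}\Big)^L\le\sigma^2e^{\kappa^2B^2/s}.\tag{1}$$

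Since $\lambda_l$ is independent of the event $l\in S$, it follows that $\mathbb E\|\Delta\|^2\le V$.

**Bounding the bias.** The true gradient of block $l$ differs from $\mathbb E\Delta^l$ by $\mathbb E[\mathbf 1\{|S\setminus\{l\}|\ge w\}D_l^\top\lambda_l]$. Cauchy–Schwarz, (1) and the Chernoff bound $\Pr(|S|\ge w)\le e^{-s}(es/w)^w$ show that the bias has norm at most $\beta$.

**Bounding the descent.** Condition on the arrival times. Let $m_q$ be the mean of $\bar\Delta_q$ given the earlier rounds. Put $\bar V=V/(NE)$, $F_q=F(\theta^{(q)})$ and $\nabla_q=\nabla F(\theta^{(q)})$. Smoothness gives

$$\mathbb E\|\nabla_q\|^2\le\tfrac2\eta\mathbb E(F_q-F_{q+1})+\mathbb E\|\nabla_q-m_q\|^2-(1-\eta)\mathbb E\|m_q\|^2+\eta\bar V .$$

Splitting $\theta^{(q)}-\theta^{(q-r)}$ into conditional means and martingale differences gives

$$\mathbb E\|\nabla_q-m_q\|^2\le2\beta^2+4\eta^2\tau\Big(\bar V+\sum_{\max(0,q-\tau)\le j<q}\mathbb E\|m_j\|^2\Big).$$

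Sum over $q$ and use $4\eta^2\tau^2\le1-\eta$ and $4\eta^2\tau\le\eta$. The average is at most $2/(\eta Q)+2\eta\bar V+2\beta^2$. Substituting $\eta$ finishes the proof. ∎

Taking $s=w/8$ gives the following rate.

**Corollary 1.** *If $w\ge4\kappa B$, the left side in Theorem 1 is at most*

$$\frac{12\,\sigma\,e^{4\kappa^2B^2/w}}{\sqrt{N^*EQ}}+\frac{8(\tau+1)}Q+2\sigma^2e^{-w/2}.$$

## VI. Lower Bound Analysis

**Definition 2** (Accuracy). A protocol *reaches accuracy* $\varepsilon$ if $\mathbb E\|\nabla F(\hat\theta)\|\le\varepsilon$ for every network satisfying Assumptions 1–4, in every dimension. Let $n^*(w,\varepsilon)$ be the least number of budget-$w$ sessions with which this is possible.

**Theorem 2.** *There are absolute constants $c,\kappa_0>0$ such that the following hold whenever $\kappa\ge\kappa_0$, $L\ge8$ and $1\le w\le3L/4$.*

*(a) If every $S_t$ lies within $w$ consecutive blocks, the protocol does not reach accuracy $c$.*

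*(b) If $w\le B/10$, no budget-$w$ protocol reaches accuracy $c$. If $w>B/10$, none reaches accuracy $c\min\{1,\sigma(B/(20w))^w\}$.*

*(c) If a protocol with $n_0$ unrestricted sessions and $n_1$ budget-$w$ sessions reaches accuracy $\varepsilon\le c$, then*

$$n_0+n_1\,\frac wL\,e^{-cB^2/w}\ \ge\ c\,\sigma^2\varepsilon^{-4}.$$

**Remark 3** (Impact of rolling windows). Part (a) holds already for $B=1$, with identically distributed clients and no delay. Thus the smoothness, variance, heterogeneity and gradient assumptions of [1] cannot give a vanishing dimension-free bound for actual window updates. Self-distillation does not change this.

The proof hides a sequence of directions behind products of random rotations. Each rotation is spread over many blocks and masked by noise that cancels in the forward pass. Part A builds this network. Part B bounds what a session reveals. Parts C and D count sessions and choose parameters.

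### A. The Hard Network

Let $M=\lfloor L/8\rfloor\ge L/16$, and call blocks $1,\dots,M$ *input blocks*. A *design* consists of:

- disjoint intervals $I_1<\dots<I_k$ of the remaining blocks, called *groups*, with sizes $m_j$ ($k=0$ is allowed);
- a gain $g\in(0,\frac12]\cup\{1\}$ and a noise level $b\ge0$ satisfying

$$2g/m_j+3b\le B/L,\qquad b\sqrt{m_j}\le25\qquad(1\le j\le k).\tag{2}$$

For a set $S$ of blocks, put $s_j=|S\cap I_j|$ and

$$\delta^{(j)}(S)=\begin{cases}0,&s_j=0,\\ 1/4,&s_j\ge1\text{ and }9g^2s_j\le b^2m_j(m_j-s_j),\\ 1,&\text{otherwise.}\end{cases}$$

Define $\delta_a(S)=\mathbf 1\{a\in S\}\prod_{j=1}^k\delta^{(j)}(S)$ for $a\le M$. The *leakage* of $S$ is $\delta(S)=\frac1M\sum_a\delta_a(S)$. It is at most $1$ and is nondecreasing in $S$.

**Proposition 1.** *There is an absolute $c_2>0$ with the following property for every design and every $\kappa\ge\kappa_0$. If $\varepsilon\le c_2\min\{1,\sigma g^k\}$, then a protocol that always satisfies $\sum_t\delta(S_t)\le c_2\sigma^2g^{2k}\varepsilon^{-4}$ does not reach accuracy $\varepsilon$.*

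We prove this in Parts A–C. Let $c_1\in(0,1)$ be a small absolute constant, and set

$$c_2=c_1^3/5000,\qquad T=\lfloor c_1/\varepsilon^2\rfloor\ge1,\qquad \mu=\frac{\varepsilon}{c_1\sigma g^k}\le\frac1{64}.$$

The dimension $d$ will tend to infinity with everything else fixed.

**Blocks.** There is one *lane* for each pair $(i,a)$ with $i\le T$ and $a\le M$. We omit these indices while describing a single lane. It has a parameter $\theta\in\mathbb R^d$ owned by block $a$, a hidden unit vector $v$, and registers $x,z^0,\dots,z^k\in\mathbb R^d$. The registers of all lanes form the hidden state and start at zero. Only input blocks have parameters.

Independently for each lane, a sample contains the following independent objects:

- Haar orthogonal matrices $R_0,\dots,R_k$;
- a matrix $X_l$ with independent $\mathcal N(0,1/d)$ entries for each block $l$ in a group;
- a uniform unit vector $\nu$.

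Block $a$ adds $\theta$ to $x$ and $R_0\theta$ to $z^0$. Block $l\in I_j$ adds $W_lz^{j-1}$ to $z^j$, where

$$W_l=\frac g{m_j}R_j+b\,(X_l-\bar X_j),\qquad \bar X_j=\frac1{m_j}\sum_{l\in I_j}X_l .$$

If $g=1$, block $l\in I_j$ also multiplies each $z^{j'}$ with $j'\notin\{j-1,j\}$ by $2^{-1/m_j}$. Other blocks leave the lane unchanged.

Since $\sum_{l\in I_j}W_l=gR_j$, the output satisfies $x=\theta$ and $z^k=g^kA\theta$, where $A=R_k\cdots R_0$. The lane's *label* is $u=\mu Av+\nu$.

Call a sample *regular* if $\|\sum_{l\in I}(X_l-\bar X_j)\|\le3\sqrt{|I|}$ for every lane and every subinterval $I$ of every group $I_j$. On an irregular sample, replace all $X_l$ by zero. This does not change the output.

A $d\times d$ matrix with independent $\mathcal N(0,\alpha^2/d)$ entries has norm above $3\alpha$ with probability at most $e^{-d/2}$ [18]. So all $n$ samples are regular with probability $1-o(1)$, and we may ignore the replacement when analyzing a run.

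**Loss.** Stack the lanes with a common index $i$ into vectors $x_i,z_i^k\in\mathbb R^{Md}$. Put $v_i=M^{-1/2}(v_{i,a})_a$ and $u_i=M^{-1/2}(u_{i,a})_a$.

Let $\pi(x)=x/\sqrt{1+\|x\|^2}$. Fix a smooth nondecreasing $\Psi$ equal to $0$ on $(-\infty,\frac18]$ and to $1$ on $[\frac14,\infty)$. With $y_0=1$ and $y_i=\langle v_i,\pi(x_i)\rangle$, define

$$G(x)=\sum_{i=1}^T\Big[\sqrt{1+\|x_i\|^2}-\Psi(y_{i-1})(1+y_i)\Big],$$

$$\gamma_i(x)=\Psi(y_{i-1})\Big[1-\Psi\big(\|(\Psi(2y_{i'}))_{i'\ge i}\|\big)\Big],$$

$$\bar\ell(x,z)=G(x)+\sum_{i=1}^T\gamma_i(x)\Big[y_i-\frac1\mu\big\langle u_i,\pi(g^{-k}z_i^k)\big\rangle\Big].$$

Each term of $G$ involves at most two adjacent $x_i$ and has bounded first and second derivatives. Hence $\nabla G$ is $C_0$-Lipschitz for an absolute $C_0$, and $\|\nabla G\|\le C\sqrt T$. The loss is

$$\ell(h)=\frac{\Lambda^2}{C_0}\,\bar\ell(h/\Lambda),\qquad\Lambda=10C_0\varepsilon .$$

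At a loss call or an output, $y_i$ is evaluated after this division by $\Lambda$.

**Lemma 1.** *For suitable absolute $\kappa_0$ and $c_1$, the network satisfies Assumptions 1–4. Moreover, $\|\nabla F(\theta)\|>2\varepsilon$ whenever $y_T<1/4$.*

*Proof.* **Residual mass.** The damping contributes at most $g/m_j$ to the Jacobian of a branch. So Assumption 2 follows from (2).

**Stability.** Consecutive blocks inside one group form a map of norm at most $1+g+3b\sqrt{m_j}\le77$. Now consider the complete groups $j_1,\dots,j_2$ acting on a state $z$.

If $g\le\frac12$, their product has norm at most $\sum_{r\ge0}g^r\le2$.

If $g=1$, register $j\ge j_1$ is halved $j-j_1$ times before it is written. Just after group $j$, its norm is therefore at most $\|z^{j_1-1}\|+\sum_{r=j_1}^j2^{j_1-r}\|z^r\|\le3\|z\|$. Register $j\in[j_1-1,j_2]$ is then halved $\max\{0,j_2-j-1\}$ times, and the other registers do not grow. The product thus has norm at most $3\cdot3+1=10$.

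Any interval of blocks splits into at most two partial groups and a run of complete groups. So $\kappa_0=10\cdot77^2$ suffices, and also $\|\partial h_l/\partial\theta\|\le\sqrt2\,\kappa_0$ for all $l$.

**The objective.** The map $\pi$ commutes with orthogonal matrices, and $\nu$ is centered. So each bracket in $\bar\ell$ has mean zero on a forward pass, and $F(\theta)=\Lambda^2G(\theta/\Lambda)/C_0$. Since $G(0)-\inf G\le2T$, Assumption 1 holds when $200C_0c_1\le1$.

**The sample gradient.** If $\gamma_{i'}\ne0$, then $y_{i'-1}>\frac18$, which forces $\gamma_i=0$ for all $i<i'$. So at most one gate is nonzero. Each gate is smooth, nonnegative and $C$-Lipschitz, and its gradient therefore vanishes wherever it does. Hence

$$\|\nabla\ell\|\le C\varepsilon\Big(\sqrt T+\frac1{\mu g^k}\Big)\le C(\sqrt{c_1}+c_1\sigma),$$

which gives Assumption 4 for small $c_1$.

**Nonstationarity.** Let $i$ be the least index with $y_i<\frac14$. Then $\Psi(y_{i-1})=1$, and

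$$\nabla_{x_i}G=\pi(x_i)-t\,\big(v_i-y_i\pi(x_i)\big)\quad\text{for some }t\ge(1+\|x_i\|^2)^{-1/2}.$$

If $t<\frac12$, then $\|\pi(x_i)\|>\sqrt3/2$. As $\|v_i-y_i\pi(x_i)\|\le1$, the gradient has norm above $\frac15$. If $t\ge\frac12$, then

$$-\langle\nabla_{x_i}G,v_i\rangle\ge\tfrac12(1-y_i^2)-y_i\ge\tfrac7{32}>\tfrac15 .$$

In both cases $\|\nabla F\|>\Lambda/(5C_0)=2\varepsilon$. ∎

### B. What One Lane Reveals

From now on the hidden vectors of all lanes are independent and uniform. Fix a lane owned by block $a$, and index its samples by $t\le n$.

A *lane algorithm* has private randomness and takes at most $K'$ adaptive steps. In each step it either requests a label $u_t$, or submits a vector and receives its product with one of $I$, $R_{t,0}$, $W_{t,l}$, $R_{t,0}^\top$, $W_{t,l}^\top$. The last two operations put $a$ and $l$, respectively, into $S_t$.

**Lemma 2.** *With probability $1-o(1)$ as $d\to\infty$, uniformly over lane algorithms, every submitted vector $x$ satisfies*

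$$|\langle v,x\rangle|\le\Big(\mu\sqrt{\textstyle\sum_t\delta_a(S_t)}+\frac1{32}\Big)\|x\| .$$

*The sum is over the labels requested so far, and the $S_t$ are the current sets.*

*Proof.* **Step 1: Removing adaptivity.** We adapt the rotation argument of [14]. Let $O$ be an independent Haar orthogonal matrix. Multiplying $v$ and all $\nu_t$ by $O$, and conjugating all matrices by $O$, preserves their joint law. Run the algorithm on these rotated data, and reveal $O$ only as needed.

Let $\mathcal V$ be the span of the vectors submitted or received so far. Given the unrotated data, the history and the restriction of $O^\top$ to $\mathcal V$, the rest of $O^\top$ is uniform. If a submission has a new component orthogonal to $\mathcal V$, the direction of its preimage is therefore uniform in $(O^\top\mathcal V)^\perp$. We generate that direction by projecting a fresh uniform unit vector $e_r$ and normalizing. The preimage of the answer is then computed from the unrotated data, and its image under $O$ is generated with separate randomness.

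By induction, the preimage of every submitted vector has the form

$$\sum_tP_tu_t+\sum_rP'_re_r.\tag{3}$$

Here $t$ ranges over requested labels, and $P_t,P'_r$ are polynomials of degree at most $K'$ in the operations used so far. Their coefficients may depend on the data in any way. The *seeds* $v,\nu_t,e_r$ are independent uniform unit vectors, independent of the matrices. It suffices to prove the bound for all vectors (3) simultaneously.

**Step 2: Passing to the free limit.** Treat the matrices $R_{t,j},X_{t,l}$ and their transposes as letters. A word is *reduced* if no $R$-letter is adjacent to its own transpose. Let $\mathcal H$ be the Hilbert space with the reduced words as an orthonormal basis, and let $\Omega$ be the empty word. A dot denotes concatenation.

An $R$-letter acts on $\mathcal H$ by prepending itself and cancelling if possible. A Gaussian letter $Y$ acts by

$$Y\omega=Y\!\cdot\omega+\begin{cases}\omega',&\omega=Y^\top\!\cdot\omega',\\0,&\text{otherwise.}\end{cases}$$

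Transposed letters act as adjoints. This is the standard realization of free Haar unitaries and circular elements [19].

We use asymptotic freeness [20], [21] in the following form: for every fixed polynomial $P$ in these independent matrices and their transposes, $\frac1d\operatorname{tr}P\to\langle\Omega,P\Omega\rangle$ in probability. In particular, $\|P\Omega\|=\|P^\top\Omega\|$.

Given the matrices, an inner product $\langle e,Pe'\rangle$ between seeds has mean $\mathbf 1\{e=e'\}\frac1d\operatorname{tr}P$ and variance $O(\|P\|^2/d)$. Consider all reduced monomials of length at most $K'+k+1$, applied to all seeds. The Gram matrix of this finite family converges in probability to its Gram matrix in $\bigoplus_{\rm seeds}\mathcal H$, where each seed is the empty word of its own summand.

The limiting Gram matrix is nonsingular, because a reduced monomial applied to $\Omega$ equals its own word plus shorter words. So inner products converge with vanishing error relative to the norms, uniformly over all linear combinations. It remains to prove the bound in the limit space, without the term $1/32$.

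Let $\mathcal B$ be the unital algebra generated by all untransposed letters, the $R_{t,0}^\top$ with $a\in S_t$, and the $W_{t,l}^\top$ with $l\in S_t$. For a vector $x$ of the form (3), the $\nu_t$-components and the $v$-component give

$$\|x\|^2\ge\sum_t\|P_t\Omega\|^2,\qquad\langle v,x\rangle=\mu\sum_t\langle\Omega,P_tA_t\Omega\rangle .$$

By Cauchy–Schwarz, it is enough to show

$$|\langle\Omega,PA_t\Omega\rangle|\le\sqrt{\delta_a(S_t)}\;\|P\Omega\|\qquad(P\in\mathcal B).\tag{4}$$

**Step 3: Splitting off invisible components.** Fix $t$ and omit it. Put $I_0=\emptyset$ and $\delta^{(0)}=\mathbf 1\{a\in S\}$. Starting from $\psi_{-1}=\Omega$, define

$$\psi_j=R_j\psi_{j-1}-\varphi_j\qquad(0\le j\le k),$$

where $\varphi_j$ is chosen as follows.

- If $\delta^{(j)}=1$, let $\varphi_j=0$.
- If $\delta^{(j)}=0$, let $\varphi_j=R_j\psi_{j-1}$.
- If $\delta^{(j)}=\frac14$, let $\alpha\in\mathbb R^{I_j}$ be the unit vector in the direction of $\mathbf 1_{S\cap I_j}-(s_j/m_j)\mathbf 1$. Let $\Gamma\omega=\sum_l\alpha_lX_l\cdot\omega$, which is an isometry, and set
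$$\varphi_j=\sum_{r\ge0}(-\rho\,\Gamma R_j^\top)^rR_j\psi_{j-1},\qquad\rho=\sqrt{\frac{g^2s_j}{b^2m_j(m_j-s_j)}}\le\frac13 .$$

In the last case, $\|\psi_j\|\le\frac\rho{1-\rho}\|\psi_{j-1}\|\le\frac12\|\psi_{j-1}\|$. Hence $\|\psi_k\|^2\le\delta_a(S)$.

The vector $\psi_{j-1}$ involves only letters of indices below $j$. So every word in $\varphi_j$ begins with $R_j$ or with some $X_l$, $l\in I_j$. Let $\mathcal K_j$ be the closed span of all $\omega\cdot\varphi_j$, where $\omega$ is reduced and does not end in $R_j^\top$. The empty word is allowed. Then $\mathcal K_j\perp\Omega$. We claim that $\mathcal B\mathcal K_j\subseteq\mathcal K_j$.

If $\omega$ is nonempty, a letter acts on $\omega\cdot\varphi_j$ by adding or removing a first letter of $\omega$. The result stays in $\mathcal K_j$.

On $\varphi_j$ itself, every letter simply prepends, except $R_j^\top$ and the $X_l^\top$ with $l\in I_j$. If $\delta^{(j)}=0$, these exceptions occur in no generator of $\mathcal B$. If $\delta^{(j)}=\frac14$, they occur only in the $W_l^\top$ with $l\in S\cap I_j$. In that case

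$$\varphi_j=R_j\psi_{j-1}-\rho\,\Gamma R_j^\top\varphi_j,$$

so removing a leading $X_{l'}$ from $\varphi_j$ leaves $-\rho\alpha_{l'}R_j^\top\varphi_j$. Using $\sum_{l'}\alpha_{l'}=0$, we obtain

$$W_l^\top\varphi_j=\Big(\frac g{m_j}-b\rho\alpha_l\Big)R_j^\top\varphi_j+b\sum_{l'\in I_j}\Big(\mathbf 1\{l'=l\}-\frac1{m_j}\Big)X_{l'}^\top\!\cdot\varphi_j .$$

For $l\in S\cap I_j$ we have $\alpha_l=\sqrt{(m_j-s_j)/(m_js_j)}$, so the first coefficient vanishes. The remaining sum lies in $\mathcal K_j$, which proves the claim.

Finally, telescoping gives

$$A\Omega=\psi_k+\sum_jR_k\cdots R_{j+1}\varphi_j .$$

For $P\in\mathcal B$, the image of the $j$th summand lies in $\mathcal K_j$ and is orthogonal to $\Omega$. Thus $\langle\Omega,PA\Omega\rangle=\langle P^\top\Omega,\psi_k\rangle$, and (4) follows. ∎

### C. Counting Sessions

*Proof of Proposition 1.* Suppose that $y_{i'}<\frac1{16}$ for all $i'\ge i$ at some point. Near that point, $\gamma_i=\Psi(y_{i-1})$, so the two terms of $\bar\ell$ that are linear in $y_i$ cancel. For $i'>i$, the factor $\Psi(y_{i'-1})$ vanishes. The earlier gates do not depend on $y_i,\dots,y_T$.

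Hence $\bar\ell$ agrees locally with a formula $\bar\ell^{(i)}$ involving only $v_1,\dots,v_{i-1}$ and $u_1,\dots,u_i$. Its value and gradient involve $u_i$ only where $y_{i-1}>\frac18$.

Let the $i$th *surrogate run* answer all loss calls from $\bar\ell^{(i)}$, using the same samples and coins as the true run. For each $a$, it is a lane algorithm for lane $(i,a)$ with $K'=2nK+1$:

- The data of all other lanes serve as private randomness.
- A forward or backward call needs at most one matrix–vector product.
- At each loss call and at the output, it submits $x_{i,a}$.
- To answer a loss call, it requests the current label only if $y_{i-1}>\frac18$.

With probability $1-o(1)$, Lemma 2 holds for all $TM$ of these lane algorithms. Assume this event.

Number the loss calls of the true run, counting the output as a last call. Let $r_0=1$, and let $r_i$ be the first call at which $\max_{i'\ge i}y_{i'}\ge\frac1{16}$. Then $r_0\le r_1\le\dots\le r_T$. Suppose $r_T<\infty$, and let $\mathcal T_i$ be the set of sessions containing a loss call numbered in $[r_{i-1},r_i)$.

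Fix $i$, and choose $i'\ge i$ with $y_{i'}\ge\frac1{16}$ at call $r_i$. Then $r_{i'}=r_i$, and the true run agrees with surrogate run $i'$ up to the choice of this call. Every earlier label request of that surrogate occurred at a call in $[r_{i'-1},r_{i'})\subseteq[r_{i-1},r_i)$. Apply Lemma 2 to each lane $(i',a)$. Cauchy–Schwarz over $a$ and the monotonicity of $\delta$ give

$$\frac1{16}\le y_{i'}\le\mu\sqrt{\sum_{t\in\mathcal T_i}\delta(S_t)}+\frac1{32}.$$

So $\sum_{t\in\mathcal T_i}\delta(S_t)\ge(32\mu)^{-2}\ge4$. Removing the first session of each $\mathcal T_i$ makes these sets disjoint and lowers each sum by at most $1$. Therefore

$$\sum_t\delta(S_t)\ge\frac{T}{2048\mu^2}\ge\frac{c_1^3\sigma^2g^{2k}}{4096\,\varepsilon^4},$$

contrary to the hypothesis.

Thus the output has $y_T<\frac1{16}$ with probability $1-o(1)$. By Lemma 1, $\mathbb E\|\nabla F(\hat\theta)\|>\varepsilon$ for large $d$. This expectation averages over the hidden vectors, so the inequality holds for some fixed choice of them. ∎

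### D. Choosing the Design

*Proof of Theorem 2.* **(a)** Take one group consisting of the last $M$ blocks, with $g=\frac1{32}$ and $b=0$. Condition (2) holds because $B\ge1$. An interval meeting both this group and the input blocks has length at least $L-2M+2>3L/4$. So $\delta(S_t)=0$ for every session, and Proposition 1 applies.

For (b) and (c), split all $L'=L-M\ge7L/8$ non-input blocks into $k$ groups with $L'/(2k)\le m_j\le2L'/k$. Then $2g/m_j\le5gk/L$.

**(b)** Take $k=w$ and $b=0$. Let $g=1$ if $w\le B/10$, and $g=B/(20w)$ otherwise. Condition (2) holds. Positive leakage requires an input block and a block from every group, which is $w+1$ blocks. Again $\delta(S_t)=0$.

**(c)** Unrestricted sessions have leakage at most $1$. If $w\le B/10$, the design in (b) gives the claim. Otherwise take

$$g=1,\qquad k=\Big\lfloor\frac{B^2}{14400\,w}\Big\rfloor,\qquad b=\frac{20\sqrt{wk}}L .$$

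Then $k\le w$, $5k\le B/2$, $3bL\le B/2$ and $b\sqrt{m_j}\le20\sqrt{2w/L}\le25$. So (2) holds.

Let $|S|\le w$ and $k\ge1$. Groups with $s_j/m_j>13w/(12L')$ have total size at most $12L'/13$. Hence at least $k/26$ groups satisfy $s_j/m_j\le13w/(12L')\le13/14$. For each of them,

$$\frac{s_j}{m_j(m_j-s_j)}\le14\cdot\frac{13w}{12L'}\cdot\frac{2k}{L'}\le\frac{40wk}{L^2}\le\frac{b^2}9,$$

so $\delta^{(j)}(S)\le\frac14$. At most $w$ input blocks lie in $S$. Therefore, including the case $k=0$,

$$\delta(S)\le\frac wM\,4^{-k/26}\le C\,\frac wL\,e^{-cB^2/w}.$$

Proposition 1 completes the proof. ∎

Combining the two theorems gives the main result.

**Corollary 2.** *Let $\kappa\ge\kappa_0$, $L\ge8$ and $4\kappa B\le w\le3L/4$.*

*(i) If $\varepsilon\le c$ and $w\ge4\log(2\sigma/\varepsilon)$, then*

$$c\,\frac Lw\,e^{cB^2/w}\,\frac{\sigma^2}{\varepsilon^4}\ \le\ n^*(w,\varepsilon)\ \le\ C\,\frac Lw\,e^{8\kappa^2B^2/w}\,\frac{\sigma^2}{\varepsilon^4}.$$

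*(ii) The infimum $\varepsilon_\infty$ of the accuracies reachable with budget $w$ satisfies*

$$c\min\Big\{1,\sigma\Big(\frac B{20w}\Big)^w\Big\}\le\varepsilon_\infty\le\sqrt2\,\sigma\Big(\frac{e\kappa B}w\Big)^{w/2}.$$

*Proof.* The lower bounds are Theorem 2(c) and (b). For the upper bounds take $N=E=1$ and $\tau=0$, output a uniformly random iterate, and apply Jensen's inequality. For (i) use Corollary 1, whose last term is at most $\varepsilon^2/2$. For (ii) use Theorem 1 with $s=\kappa B$ and let $Q\to\infty$. ∎

**Remark 4** (Impact of the residual scale). For fixed $\kappa$, and within the range of (i), the sample cost predicted by the rate $O(1/\sqrt{N^*EQ})$ is attainable exactly when $B^2/w=O(1)$. If each branch is $L^{-\alpha}$-Lipschitz, then $B=L^{1-\alpha}$, and three cases stand out.

- For $\alpha=1$, a budget of $O(\log(\sigma/\varepsilon))$ scattered blocks suffices at every depth. Only the coverage factor $L/w$ is lost.
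- For $\alpha=\frac12$, a budget of order $\sqrt L$ is necessary, and the overhead is $e^{\Theta(L/w)}$.
- For $\alpha<\frac12$, even differentiating three quarters of the blocks costs a factor $\exp(\Omega(L^{1-2\alpha}))$.

**Remark 5** (Scope). The lower bounds are worst-case statements about black-box, sample-dependent blocks, and the dimension they need is not made explicit. Some largeness is necessary, since as many forward calls as there are dimensions recover a Jacobian. Protocols that revisit a stored sample in later sessions are outside the model. Checkpointing [22] differentiates every block and counts as $w=L$. We do not determine the constant in the exponent, or the exact sample count outside the range of Corollary 2(i).

## VII. Conclusion

We determined when many partial backward passes can replace a full one in dimension-free training of stable residual networks. Consecutive windows cannot, whatever local losses or distillation they use. Scattered blocks can once their number is at least of order $B+\log(1/\varepsilon)$, at an exchange rate of $\Theta(L/w)e^{\Theta(B^2/w)}$. Random block skipping with rescaling attains this rate, including under semi-asynchronous aggregation.
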